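# Softstar Revisited: Completeness by Counting Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Softstar algorithm of Monfort, Lake, Ziebart, Lucey and Tenenbaum uses best-first search to approximate the softmin cost of all paths to a goal. Its main guarantee is completeness: every level of accuracy is eventually reached. We prove this by counting. Each expansion removes at least a fixed amount of path score from the queue, no path is removed twice, and the total score is finite. The proof needs no monotonicity, entropy bound or contraction estimate, and it bounds the number of expansions. It applies to every finite graph with finite softmin distances, once a double-counting error in the published pseudocode is corrected. For infinite graphs we give a counterexample and an exact criterion for completeness under consistent heuristics.

## 1 Introduction

Maximum entropy inverse optimal control [10] gives each path a probability proportional to $e^{-\text{cost}}$, so inference requires a sum over all paths. Softstar [9] approximates this sum with a variant of A* search [5]. Its authors bound the error by the contents of the priority queue [9, Theorems 2 and 3]. They conclude that the search attains any accuracy when the heuristic is monotonic and the softmin distances are finite [9, Theorem 5].

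Their argument for completeness (Proof 5 of their appendix) is a contradiction in three cases and also invokes bounded entropy. In the decisive case, it infers from the monotone movement of the queue's softmin that the monotonicity inequality is tight infinitely often. This leaves a gap, because a monotone sequence can converge while changing at every step.

Rigorous analyses exist for closely related iterations. Push methods for PageRank and spectral ranking [2, 3, 6] rely on a damping factor. The closest result we know is that of Frommer and Szyld [4, Theorem 4(ii)], who prove that greedy relaxation converges when the iteration matrix is a strict contraction in a weighted $\ell_1$ norm. Completeness on finite graphs can be derived from it. One shows that the spectral radius is below one, constructs the norm (in [4], by Perron–Frobenius theory and a perturbation), proves the decrease at each step, and converts back to Softstar's error bound. That route also gives a geometric rate, which neither we nor [9] claim.

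Our proof has no spectral step, auxiliary norm or decreasing quantity. Of that route it keeps only the fact that a maximum is at least an average. Its ingredients have precedents:

- Residual weights, and their interpretation as sets of paths, appear in Mohri's shortest-distance algorithm [8].
- Locating a prefix of an undiscovered path on the queue is the classical A* argument [5].
- Charging steps to a finite budget is familiar from push methods [2] and the divisible sandpile [7].

What we add is that the hypothesis of finite softmin distances already supplies the budget.

The statement in [9] needs two clarifications. First, a state that is expanded again must pass on only its newly arrived weight. The description of the queue in [9, Section 3.5] requires this, but the pseudocode omits it. Second, the state space must be finite, as it is in all the experiments of [9]. Section 4 shows that the statement is false if either clarification is dropped, and determines what remains true on infinite graphs. No result from the literature is used in our proofs.

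## 2 Background

### 2.1 State-space graphs and softened distances

Consider a directed graph with states $\mathcal S$, real edge costs, finite successor sets $\mathcal N(s)$, a start $s_1$ and a goal $g\ne s_1$. Plans end at the goal, so $\mathcal N(g)=\emptyset$. States unreachable from $s_1$ are discarded. Paths may repeat states and may have zero edges.

We exponentiate throughout, which turns each softmin into a sum. An edge or path $p$ has *weight* $w(p)=e^{-\text{cost}(p)}$, and

$$D(s)=e^{-d_{\text{soft}}(s)}=\sum_{p:\,s_1\to s}w(p),\qquad H(s)=e^{-h_{\text{soft}}(s)}=\sum_{p:\,s\to g}w(p).$$

The quantity to approximate is $Z=D(g)=H(s_1)$.

We assume *finite softmin distances*: $0<D(s)<\infty$ for all $s$. Then $H(s)<\infty$, since $w(q)H(s)\le Z$ for any path $q$ from $s_1$ to $s$. If the hypothesis is read instead as finiteness of every $h_{\text{soft}}(s)$, it implies ours, since $D(s)w(q)\le Z$ for any path $q$ from $s$ to $g$.

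### 2.2 Heuristic functions

A heuristic is any function $\hat h_{\text{soft}}:\mathcal S\to\mathbb R$. Write $u=e^{-\hat h_{\text{soft}}}>0$. The *score* of a path $p$ from $s_1$ to $s$ is

$$a(p)=w(p)\,u(s).$$

The weight or score of a set of paths is the sum over its members.

Let $C$ denote a constant with $H\le Cu$. One always exists on a finite graph. The heuristic is *admissible* when $C=1$ works. We call it *consistent* when $u(g)=1$ and

$$u(s)\ \ge\sum_{s'\in\mathcal N(s)}w(s,s')\,u(s')\qquad\text{for all } s\ne g. \tag{1}$$

Monotonicity is explained in [9] as the property that expansion never loosens the error bound, which is (1). The inequality printed in [9, Definition 1] is the reverse. Our completeness theorem assumes neither, so it covers both readings.

## 3 Approach

We bound the error, interpret the priority queue as a set of paths, and then count expansions. All proofs are in Appendix A.

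### 3.1 Approximation error bounds

**Theorem 1** *Let $\Xi$ be a set of paths from $s_1$ to $g$. Let $Q$ be a set of paths from $s_1$ that contains a prefix of every path from $s_1$ to $g$ outside $\Xi$. If $H\le Cu$, then*

$$0\le Z-w(\Xi)\le C\,a(Q).$$

With $C=1$, this contains both softmin error bounds of [9]. For their Theorem 2, let $Q$ consist of the paths stopped at their first state outside the approximation set. For their Theorem 3, let $Q$ consist of the employed paths that have just left that set, together with the prefixes representing the remaining paths.

### 3.2 Softstar as a queue of paths

**Algorithm 1** Softstar in terms of weights

```
Input: graph, start s1, goal g, heuristic u, tolerance δ > 0
r(s1) ← 1;  r(s) ← 0 for s ≠ s1;  L ← 0;  O ← empty stack
while B := Σ_s r(s)u(s) satisfies B ≥ δL do
    choose s maximizing r(s)u(s), and push s onto O
    x ← r(s);  r(s) ← 0
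    for s' in N(s) do
        r(s') ← r(s') + x·w(s,s')
        if s' = g then L ← L + x·w(s,s')
V(g) ← 1;  V(s) ← 0 for s ≠ g
while O is not empty do
    pop s from O
    if s ≠ g then V(s) ← Σ_{s' in N(s)} w(s,s')V(s')
return −log V
```

In the notation of [9], the queue holds the states with $r(s)>0$, with keys $f_{\text{soft}}(s)=-\log(r(s)u(s))$. The current estimate of $d_{\text{soft}}(g)$ is $-\log L$. The loop test is theirs with $\delta=e^{\epsilon}$, so high accuracy corresponds to negative $\epsilon$.

The only change is the removal of double counting. The forward loop uses the residual $r(s)$ in place of all the weight ever received by $s$. The backward loop overwrites $V(s)$ instead of adding to it.

For the analysis, maintain a set $Q$ of paths, initially holding only the zero-edge path at $s_1$. When $s$ is expanded, remove from $Q$ all paths ending at $s$, then insert all their one-edge extensions.

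**Lemma 1** *At every test of the forward loop:*

1. *No path has entered $Q$ twice.*
2. *Every path from $s_1$ that has not yet entered $Q$ has a prefix in $Q$.*
3. *$r(s)$ is the weight of the paths in $Q$ ending at $s$, and $L$ is the weight of the paths to $g$ that have entered $Q$.*

In particular $B=a(Q)$, and Theorem 1 gives

$$L\le Z\le L+CB. \tag{2}$$

### 3.3 Backward cost-to-go estimates

The accuracy of $L$ carries over to the values that the algorithm returns.

**Theorem 2** *When Algorithm 1 stops, $V(s_1)=L$. Moreover, for every state $s$ and every path $q$ from $s_1$ to $s$,*

$$0\le H(s)-V(s)\le (Z-L)/w(q).$$

### 3.4 Completeness guarantee

The total score of all paths from $s_1$ is

$$K=\sum_{s\in\mathcal S}D(s)\,u(s).$$

On a finite graph this is a finite sum of finite terms. It is the budget that pays for the expansions.

**Theorem 3 (Completeness)** *Suppose the graph has $n<\infty$ states and finite softmin distances. For every heuristic, every $\delta>0$ and every way of breaking ties, Algorithm 1 stops after at most $(C+1/\delta)\,nK/Z$ expansions, and then*

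$$0\le -\log L-d_{\text{soft}}(g)<\log(1+C\delta).$$

*For an admissible heuristic one may take $C=1$.*

Any accuracy $\eta>0$ is therefore reached by taking $\delta=(e^\eta-1)/C$. This is Theorem 5 of [9] without its monotonicity and entropy assumptions.

## 4 Validation of the Assumptions

Both examples below have finite softmin distances, finite path entropy and positive edge costs. Their heuristics are admissible and satisfy (1) with equality, so they are monotonic under either reading.

### 4.1 Repeated expansions

Take two states, with a loop at $s_1$ and an edge $s_1\to g$, each of weight $1/2$. Then $Z=1$, and $u\equiv1$ is the exact heuristic.

Run the pseudocode of [9] literally. The first expansion of $s_1$ raises its stored weight from $1$ to $3/2$. It gives the goal weight $1/2$ or $3/4$, depending on the order of the two edges. The second expansion of $s_1$ sends the goal at least $3/4$ more. The estimate thus jumps from at most $3/4$ to at least $5/4$, and it never decreases. The printed backward loop makes the same jump. Neither value ever comes closer than $1/4$ to $Z$, so the double counting has to be removed.

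### 4.2 Infinite state spaces

Take states $s_1,y,g,x_1,x_2,\dots$ and the following edges, all of weight $1/2$:

$$s_1\to y,\qquad y\to g,\qquad s_1\to x_1,\qquad x_i\to x_{i+1},\qquad x_i\to g.$$

The path through $y$ has weight $1/4$ and the other paths to $g$ total $1/2$, so $Z=3/4$. Set

$$u(s_1)=7/4,\qquad u(y)=1/2,\qquad u(g)=1,\qquad u(x_i)=1+2^i.$$

After the first expansion, the queue always holds some $x_i$ with $r(x_i)u(x_i)=2^{-i}(1+2^i)>1$. The corresponding product is $1/4$ for $y$ and below $1/2$ for $g$. Hence $y$ is never expanded and $L$ stays below $1/2$. For $\delta\le1$ the search never stops.

The obstruction is that the heuristic keeps assigning substantial score to arbitrarily long paths. For consistent heuristics it is the only obstruction.

**Theorem 4** *Let the graph be possibly infinite, with finite successor sets and finite softmin distances, and let the heuristic be consistent. Let $\tau_k$ be the total score of the $k$-edge paths from $s_1$. Then Algorithm 1 stops for every $\delta>0$ if and only if $\tau_k\to0$. Whenever it stops, $L\le Z<(1+\delta)L$.*

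The condition $\tau_k\to0$ plays the role that decisiveness plays for path enumeration in infinite Markov chains [1].

## 5 Conclusions

On a finite graph, Softstar is complete because each path is expanded at most once and the paths have finite total score. The heuristic affects the running time and the constant in the error bound, but it cannot prevent convergence. On an infinite graph it can, and a consistent heuristic gives a complete search exactly when the score of long paths tends to zero.

## References

[1] Parosh Aziz Abdulla, Noomene Ben Henda, and Richard Mayr. Decisive Markov chains. *Logical Methods in Computer Science*, 3(4:7), 2007.

[2] Reid Andersen, Fan Chung, and Kevin Lang. Local graph partitioning using PageRank vectors. In *IEEE Symposium on Foundations of Computer Science*, 2006.

[3] Paolo Boldi and Sebastiano Vigna. The push algorithm for spectral ranking. arXiv:1109.4680, 2011.

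[4] Andreas Frommer and Daniel B. Szyld. On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. arXiv:2209.03757, 2022.

[5] Peter E. Hart, Nils J. Nilsson, and Bertram Raphael. A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics*, 4:100–107, 1968.

[6] Dohy Hong, The Dang Huynh, and Fabien Mathieu. D-Iteration: diffusion approach for solving PageRank. arXiv:1501.06350, 2015.

[7] Lionel Levine and Yuval Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis*, 30:1–27, 2009.

[8] Mehryar Mohri. Semiring frameworks and algorithms for shortest-distance problems. *Journal of Automata, Languages and Combinatorics*, 7(3):321–350, 2002.

[9] Mathew Monfort, Brenden M. Lake, Brian D. Ziebart, Patrick Lucey, and Joshua B. Tenenbaum. Softstar: Heuristic-guided probabilistic inference. In *Advances in Neural Information Processing Systems 28*, pages 2764–2772, 2015.

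[10] Brian D. Ziebart, Andrew Maas, J. Andrew Bagnell, and Anind K. Dey. Maximum entropy inverse reinforcement learning. In *AAAI*, 2008.

## A Proofs

Theorem 3 depends only on Proofs 1, 2 and 4. The *parent* of a path is the path without its last edge. A subscript $t$ denotes a value after $t$ expansions, and $m_t=\max_s r_t(s)u(s)$.

**Proof 1 (of Theorem 1)** The difference $Z-w(\Xi)$ is the weight of the paths from $s_1$ to $g$ outside $\Xi$. Those that extend a given $p\in Q$ ending at $s$ weigh at most $w(p)H(s)\le C\,a(p)$. Sum over $p\in Q$. ∎

**Proof 2 (of Lemma 1)**

1. The zero-edge path enters once, and any other path enters only when its parent is removed. Induct on length.
2. Take the longest prefix that has entered. Had it been removed, the next prefix would have entered.
3. This holds initially. An expansion of $s$ removes paths of weight $r(s)$ ending at $s$. For each $s'\in\mathcal N(s)$, it inserts paths of weight $r(s)w(s,s')$ ending at $s'$, which are new by part 1. These are the algorithm's updates. ∎

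**Proof 3 (of Theorem 2)** Let $o_1,\dots,o_T$ be the expanded states in order. Say that a path *fits* a list if its states, omitting the last, form a subsequence of the list. A path enters $Q$ at the first expansion of its penultimate state after its parent has entered. This is leftmost subsequence matching, so a path from $s_1$ has entered exactly when it fits $(o_1,\dots,o_T)$.

We claim that after the backward loop has handled $o_T,\dots,o_i$, the value $V(s)$ is the weight of the paths from $s$ to $g$ that fit $(o_i,\dots,o_T)$. The initialization gives this for the empty list. Prepending $o_i$ changes nothing for paths starting at $g$ or at a state other than $o_i$. A path to $g$ starting at $o_i\ne g$ fits the longer list exactly when deleting its first state leaves a path that fits the shorter list. This is the update of $V(o_i)$, and the claim follows.

Hence $V(s_1)=L$ and $V\le H$. If a path $p$ from $s$ to $g$ does not fit $(o_1,\dots,o_T)$, then neither does the concatenation $qp$. Summing over such $p$ gives $w(q)(H(s)-V(s))\le Z-L$. ∎

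**Proof 4 (of Theorem 3)** Whenever the loop test succeeds, $L_t\le B_t/\delta$. Also, $B_t$ is a sum of $n$ terms whose largest is $m_t$. So (2) gives

$$Z\ \le\ (C+1/\delta)\,B_t\ \le\ (C+1/\delta)\,n\,m_t.$$

Thus the queue is nonempty, and the expansion removes paths of total score $m_t\ge Z/\big((C+1/\delta)n\big)$. No path is removed twice, and all paths together have score $K$. There are therefore at most $(C+1/\delta)\,nK/Z$ expansions.

On exit $B<\delta L$, so (2) gives $L\le Z<(1+C\delta)L$. Take logarithms. ∎

**Proof 5 (of Theorem 4)** Call a set of paths *prefix-free* if no member is a proper prefix of another. For every path $p$ from $s_1$ and every finite prefix-free set $F$ of paths extending $p$,

$$a(F)\le a(p). \tag{3}$$

To see this, induct on the largest number of edges added to $p$. If $F$ is empty or equals $\{p\}$, there is nothing to prove. Otherwise split $F$ by its first added edge, apply the induction hypothesis to each part, and use (1).

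Apply (3) to finite sets of paths to $g$ and take the supremum. This gives $H\le u$, so (2) holds with $C=1$, which proves the error bound.

By (3), $\tau_k$ is nonincreasing, and any finite prefix-free set of paths from $s_1$ with at least $k$ edges each has score at most $\tau_k$. The set $Q_t$ is finite. It is also prefix-free, because a path enters only after its proper prefixes have left for good.

*Necessity.* Suppose $\tau=\lim_k\tau_k>0$. For $k>t$, no $k$-edge path has entered by time $t$, so each one starting at $s_1$ has a prefix in $Q_t$. By (3), $B_t\ge\tau_k\ge\tau$. Since $L_t\le Z$, the loop never stops for $\delta=\tau/Z$.

*Sufficiency.* Suppose $\tau_k\to0$ and the loop runs forever. For each $k$, only finitely many paths from $s_1$ have fewer than $k$ edges, and each is removed at most once. So $m_t\le\tau_k$ for all large $t$, and hence $m_t\to0$.

A path $p\in Q_t$ forces $m_t\ge a(p)>0$. Thus, for all large $t$, the queue contains no path with fewer than $k$ edges, and $B_t\le\tau_k$. Hence $B_t\to0$. But (2) and the loop test give $Z\le(1+1/\delta)B_t$ for every $t$, contradicting $Z>0$. ∎
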